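\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}

\title{The False Discovery Rate of Distributed Knockoff Screening for Partially Uncorrelated Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature screening regards a feature as unimportant when its partial correlation with the response is zero, whereas knockoff theory protects features that are conditionally independent of the response. This paper determines, for Gaussian models, the false discovery rate (FDR) of distributed knockoff screening under the first definition. Firstly, we show that the statistic of a partially uncorrelated feature is at least as likely to be negative as positive, at every magnitude and sample size. Nevertheless, the FDR can exceed the nominal level $\alpha$. Secondly, if $\lambda$ is the largest eigenvalue of the feature correlation matrix and $c$ is the offset in the knockoff threshold, the worst-case excess is of exact order $\min(1,\alpha\lambda/c)$. Thus no offset alone restores control. Thirdly, when all $r$ important features are retained, the worst-case excess is of exact order $\min\{1,\lambda/r+\alpha^{1/4}(\lambda/r)^{3/4}\}$. The upper bounds are free of the sample size, the dimension and the number of machines. Finally, we give a corrected threshold with finite-sample FDR control and an offset of optimal order.
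\end{abstract}

\section{Introduction}

When the number of features far exceeds the sample size, it is common to discard features by ranking their correlations with the response, as proposed by \citet{FL}. The cutoff is hard to choose, and a generous cutoff admits many noisy features. \citet{LKLL} chose it with the knockoff filter of \citet{BC} and \citet{CFJL}. \citet{PX} brought this idea to massive data stored on $K$ machines. Their utility is the Pearson partial correlation $\rho_{Y,X_j|Z}$ given a conditional variable $Z$, and they call $X_j$ unimportant when $\rho_{Y,X_j|Z}=0$.

This definition is natural for screening, but the knockoff argument requires a different one: $X_j$ must be independent of $(Y,Z)$ given the other features. The proof of Lemma 1 of \citet{PX} passes from the first property to the second, and their Theorem 5 then asserts FDR control. The implication fails for a suppressor variable, and also for a feature that is associated with $Y$ only through $Z$. We therefore ask: \emph{what is the FDR of knockoff screening when the false discoveries are the partially uncorrelated features?}

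Several works study the knockoff threshold without its usual symmetry. \citet{BCS} bounded the FDR through the conditional odds of each sign given the other statistics. \citet{CHH} considered statistics that split into groups with independent signs inside each group, and bounded the relevant ratio of counts by an absolute constant. \citet{DLXL}, \citet{DGSZ} and \citet{GRZL} obtained asymptotic control for data splitting under weak dependence, and \citet{PY} used a spectral condition to obtain exponential tail bounds for a mirror statistic. Closest to our work, \citet{Zh} showed that the threshold can have FDR near one for generic symmetric Gaussian scores, and gave repairs based on conditional sign odds. His examples do not come from valid knockoffs. Moreover, conditional sign odds can be arbitrarily large even when the correlation matrix has bounded eigenvalues. To our knowledge, the question above has not been answered, and the sharp order of the excess FDR under an eigenvalue bound is not known even for generic Gaussian scores.

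In this paper, we answer the question for the aggregated method (ACPS-Kn) recommended by \citet{PX}. Their Theorem 5 is false as stated, even with exact Gaussian knockoffs, but a quantitative substitute holds. We prove matching upper and lower bounds on the excess FDR, both without signal conditions and under sure screening. In the latter case the excess decays as the power $3/4$ of the number of important features. This is faster than the power $1/2$ given by concentration of the false discovery proportion (FDP).

Section 2 describes the procedure, and Section 3 states the main results. Section 4 gives the corrected threshold. Section 5 contains explicit examples, and Section 6 concludes. All proofs are in the Appendix.

\section{Distributed Knockoff Screening}

\subsection{Model and Notations}

The observations of $(Y,\mathbf X,Z)$ are stored on $K$ machines, each of which splits its rows into two parts. The first parts are used to retain $d$ features. We condition on this step throughout and label the retained features $1,\ldots,d$. Let $\omega_j=|\rho_{Y,X_j|Z}|$, and define
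$$\M=\{j\le d:\omega_j>0\},\qquad \M^c=\{j\le d:\omega_j=0\},\qquad r=|\M|.$$
The second parts have $m$ rows in total. We stack them into $(\Y,\X,\Z)$ and denote the knockoff matrix by $\tilde\X$. The second moments of the features and their knockoffs have the form
\begin{equation}\label{gram}
\Omega=\begin{bmatrix}\Sigma&\Sigma-\diag\{\mathbf s\}\\ \Sigma-\diag\{\mathbf s\}&\Sigma\end{bmatrix},\qquad \Sigma_{jj}=1,\quad 0\le s_j\le1 .
\end{equation}
The equicorrelated construction takes $s_j=2\lambda_{\min}(\Sigma)\wedge1$. We write $\lambda=\lambda_{\max}(\Sigma)$.

\subsection{Screening Based on Knockoff Features}

The ACPS method aggregates local moments, and so reproduces the pooled sample partial correlation. Let $Q$ be the projection of $\mathbb R^m$ onto the orthogonal complement of $\mathbf 1$ and $\Z$. Put $x_j=Q\X_j/\|Q\X_j\|$ and $\tilde x_j=Q\tilde\X_j/\|Q\tilde\X_j\|$. Then $\psi_j=|\rho_{Y,X_j|Z}|-|\rho_{Y,\tilde X_j|Z}|$ is estimated by
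$$\hat\psi_j=\frac{|\langle x_j,\Y\rangle|-|\langle\tilde x_j,\Y\rangle|}{\|Q\Y\|}.$$
For a level $\alpha\in(0,1)$ and an offset $c\ge1$, let $T$ be the smallest nonzero value $t$ among $|\hat\psi_1|,\ldots,|\hat\psi_d|$ such that
\begin{equation}\label{thr}
c+\#\{j:\hat\psi_j\le-t\}\le\alpha\,\#\{j:\hat\psi_j\ge t\},
\end{equation}
with $T=\infty$ if there is none. The selected set is $\hat\M=\{j:\hat\psi_j\ge T\}$. The choice $c=1$ gives ACPS-Kn. We study
$$\FDR=E(\FDP),\qquad \FDP=\frac{|\hat\M\cap\M^c|}{|\hat\M|\vee1}.$$

\section{Theoretical Property}

We assume that $m\ge4$ and that one of the following conditions holds.

\begin{condition}[Random design]\label{c1}
The rows are independent copies of a Gaussian vector $(Y,Z,\mathbf X,\tilde{\mathbf X})$. The covariance matrix of $(Y,Z,\mathbf X)$ is nonsingular, $(\mathbf X,\tilde{\mathbf X})\sim N(0,\Omega)$, and $\tilde{\mathbf X}$ is independent of $(Y,Z)$ given $\mathbf X$.
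\end{condition}

\begin{condition}[Fixed design]\label{c2}
The arrays $\X,\tilde\X,\Z$ are nonrandom, $[\X\ \tilde\X]$ has Gram matrix $\Omega$, and all $Q\X_j$ and $Q\tilde\X_j$ are nonzero. The response is $\Y\sim N(\mu,\sigma^2I)$, with $\mu\in\mathbb R^m$ and $\sigma>0$ arbitrary. In this case we define $\omega_j=|\langle x_j,\mu\rangle|$ and $\psi_j=\omega_j-|\langle\tilde x_j,\mu\rangle|$.
\end{condition}

Condition \ref{c1} implies the knockoff condition assumed in Theorem 5 of \citet{PX}. Condition \ref{c2} covers their algorithm, in which each machine builds fixed-design knockoffs without using $Z$. Indeed, the local Gram matrices add up to a matrix of the form \eqref{gram} after the columns are scaled. Condition \ref{c2} does not assume a linear model, and neither condition limits the strength of the confounding by $Z$.

\begin{lemma}\label{sign}
Suppose that $\psi_j\le0$, as is the case for every $j\in\M^c$. Then, for every Borel set $I\subset(0,\infty)$,
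$$P(\hat\psi_j\in I)\le P(-\hat\psi_j\in I),$$
and $\hat\psi_j$ has no nonzero atom. Under Condition \ref{c1}, this is understood conditionally on $(\Y,\Z)$. Under Condition \ref{c2}, it is understood for $\|Q\Y\|\hat\psi_j$ in place of $\hat\psi_j$.
\end{lemma}

Lemma \ref{sign} shows that each unimportant feature is conservative on its own, so any excess FDR is caused by dependence. To measure the dependence, we regard the variables as vectors. Under Condition \ref{c1}, take covariance as the inner product, $E_j=\mathrm{span}(X_j,\tilde X_j)$ and $F=\mathrm{span}(Y,Z)$. Under Condition \ref{c2}, take $E_j=\mathrm{span}(\X_j,\tilde\X_j)$ and $F=\mathrm{span}(\mathbf 1,\Z)$ in $\mathbb R^m$. Let $\Pi_F$ and $\Pi_j$ be the orthogonal projections onto $F$ and $(I-\Pi_F)E_j$, and define
$$\Lambda=\lambda_{\max}\Big(\sum_{j=1}^d\Pi_j\Big).$$

\begin{proposition}\label{eig}
Under Condition \ref{c1} or \ref{c2}, we have $1\le\Lambda\le6\lambda$.
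\end{proposition}

\begin{theorem}[FDR Bound]\label{t1}
Under Condition \ref{c1} or \ref{c2}, for all $\alpha\in(0,1)$ and $c\ge1$,
$$\FDR\le\alpha\Big(1+\frac{55\Lambda}{c}\Big)\le\alpha\Big(1+\frac{330\lambda}{c}\Big).$$
The bound remains true if every selected feature with $\psi_j\le0$ is counted as false.
\end{theorem}

Theorem \ref{t1} involves neither $m$, $d$, $K$ nor the smallest eigenvalue of $\Sigma$. It also does not require the first step to retain all important features.

\begin{theorem}[Sharpness]\label{t2}
There is an absolute constant $c_1>0$ such that, for all $\alpha\in(0,1)$, $c\ge1$, $K\ge1$ and $L\ge4$,
$$\sup\FDR\ge\alpha+c_1(1-\alpha)\min\Big(1,\frac{\alpha L}{c}\Big).$$
The supremum is over all $d$, $m$ and models satisfying Condition \ref{c1} with equicorrelated knockoffs and $\lambda\le L$. The same holds for Condition \ref{c2}, with equicorrelated knockoffs on each machine.
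\end{theorem}

Taking $c=1$, and letting the first step retain every feature, disproves Theorem 5 of \citet{PX}. For $\alpha\le1/2$, Theorems \ref{t1} and \ref{t2} determine the worst-case excess up to an absolute factor. In particular, the excess is positive for every offset.

We next consider the regime of Theorem 6 of \citet{PX}, in which $\hat\M$ either contains $\M$ or is empty with high probability. Let $\delta=P(\hat\M\ne\emptyset,\ \M\not\subseteq\hat\M)$.

\begin{theorem}[FDR under Sure Screening]\label{t3}
There is an absolute constant $C$ such that, under Condition \ref{c1} or \ref{c2}, for all $\alpha\le1/2$, $c\ge1$ and $r\ge1$,
$$\FDR\le\alpha+C\Big\{\frac\lambda r+\alpha^{1/4}\Big(\frac\lambda r\Big)^{3/4}\Big\}+\delta .$$
\end{theorem}

\begin{theorem}[Sharpness under Sure Screening]\label{t4}
There is an absolute constant $c_2>0$ with the following property. Let $c=1$, $\alpha\le1/4$ and $L\ge300$, and let $r\ge1/\alpha$ be an integer. For each of Conditions \ref{c1} and \ref{c2}, there is a sequence of models with equicorrelated knockoffs, $|\M|=r$ and $\lambda\le L$, along which $P(\M\subseteq\hat\M)\to1$ and
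$$\lim\FDR\ge\alpha+c_2\min\Big\{1,\ \frac Lr+\alpha^{1/4}\Big(\frac Lr\Big)^{3/4}\Big\}.$$
\end{theorem}

Thus, under sure screening, the uncorrected method is asymptotically valid uniformly over $\lambda\le L$ exactly when $L=o(r)$. The exponent $3/4$ has the same origin as in the Bahadur--Kiefer representation of sample quantiles \citep{Ki}. The imbalance between positive and negative null statistics at a fixed threshold creates no upward bias. Only its oscillation between that threshold and the random threshold $T$ does so.

\section{A Corrected Threshold with FDR Control}

By Theorem \ref{t2}, a larger offset must be combined with a smaller level.

\begin{theorem}\label{t5}
Let $0<\epsilon\le1$, and apply \eqref{thr} with level $\alpha/(1+\epsilon)$ and a nonrandom offset $c$.

(a) Under Condition \ref{c1} or \ref{c2}, if $c\ge55\Lambda/\epsilon$, and in particular if $c\ge330\lambda/\epsilon$, then $\FDR\le\alpha$.

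(b) Let $\alpha\le1/2$, $\epsilon\alpha<c_1/2$ and $L\ge4$. If $\FDR\le\alpha$ for all models with $\lambda\le L$, then $c\ge c_1L/(2\epsilon)$.
\end{theorem}

The correction needs little communication. Under Condition \ref{c1}, $\Sigma$ is already used to generate the knockoffs. Under Condition \ref{c2}, machine $k$ can send the largest eigenvalue $\lambda_k$ of its Gram matrix $\Sigma_k$ after scaling to unit diagonal. Summing the inequalities $\Sigma_k\preceq\lambda_k\diag(\Sigma_k)$ gives $\lambda\le\max_k\lambda_k$, so one extra number per machine suffices.

\section{Numerical Examples}

The values in this section are calculated exactly. Examples 2 and 3 use Lemma \ref{real} of the Appendix, which realizes prescribed orders and signs of the $\hat\psi_j$ as limits of Gaussian models.

\subsection{Example 1}

Let $X_1,X_2$ be standard normal with correlation $1/2$, and let $Y=2X_1-X_2+e$, where $e$ and $Z$ are further independent standard normal variables. The equicorrelated construction gives $s_j=1$. We have $\mathrm{var}(Y)=4$, $\mathrm{cov}(X_2,Y)=0$ and $\mathrm{cov}(\tilde X_2,Y)=1$. Hence $2\in\M^c$ but $\psi_2=-1/2$, so unimportant features need not have symmetric statistics.

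\subsection{Example 2}

Let $\alpha=0.1$ and $c=1$. Rank ten important features above $\ell$ unimportant features that share one random sign. In the limit, $\lambda=\ell$, all important features are selected, and $\FDR=\ell/\{2(10+\ell)\}$. For $\ell=3,5,10$, this is $3/26$, $1/6$ and $1/4$.

\subsection{Example 3}

Fix any $\alpha$ and $c$. Rank one important feature above $k$ groups of unimportant features of sizes $\ell,\ell^2,\ldots,\ell^k$, in this order, and give each group its own independent sign. For large $\ell$, \eqref{thr} holds at the end of every positive group. The FDR therefore tends to $1-2^{-k}$ as $\ell\to\infty$. Without an eigenvalue bound, the supremum of the FDR is one.

\section{Concluding Remarks}

This paper determines how far knockoff screening can exceed its nominal FDR when importance is defined by partial correlation. The results identify orders of magnitude. The constants are not optimized, so the corrected threshold is conservative unless there are many important features.

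Three extensions remain open. First, the upper bounds are proved for ACPS, and we do not know whether Lemma \ref{sign} holds for the simple average and jackknife methods of \citet{PX}. Second, our conditions do not cover non-Gaussian errors, or population partial correlations combined with fixed-design knockoffs. Third, the extremal models contain nearly collinear features, and a lower bound on $\lambda_{\min}(\Sigma)$ may reduce the worst case.

\section*{Appendix: Proofs of Theorems}

We repeatedly use the identity
\begin{equation}\label{id}
|U|-|\tilde U|=\sgn(AB)\min(|A|,|B|),\qquad A=U+\tilde U,\quad B=U-\tilde U .
\end{equation}

\begin{proof}[Proof of Lemma \ref{sign}]
First assume Condition \ref{c2}. If $\tilde x_j=\pm x_j$, the statistic is zero. Otherwise, apply \eqref{id} to $U=\langle x_j,\Y\rangle$ and $\tilde U=\langle\tilde x_j,\Y\rangle$. Since $x_j$ and $\tilde x_j$ are unit vectors, $A$ and $B$ are independent nondegenerate normal variables. Also $EA\cdot EB=(EU)^2-(E\tilde U)^2\le0$. Hence
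$$E\{\sgn(AB)\mid|A|,|B|\}=\tanh\Big(\frac{|A|\,EA}{\mathrm{var}A}\Big)\tanh\Big(\frac{|B|\,EB}{\mathrm{var}B}\Big)\le0,$$
which gives the assertion.

Now assume Condition \ref{c1}. If $s_j=0$, the statistic is zero, so let $s_j>0$. Then $(X_j,\tilde X_j,Y,Z)$ is nondegenerate. Indeed, suppose that a linear combination of $(X_j,\tilde X_j)$ equals one of $(Y,Z)$ up to a constant. Conditional independence makes both constant given $\mathbf X$. The second combination is therefore trivial, and so is the first because $\mathrm{corr}(X_j,\tilde X_j)=1-s_j\in[0,1)$.

Regress $X_j$ and $\tilde X_j$ on $(1,Z,Y)$, and rescale them so that both residual variances are one. This changes no partial correlation. Let $\tau,\tilde\tau$ be the coefficients of $Y$, and let $\kappa\in(-1,1)$ be the residual correlation. With $v=\mathrm{var}(Y|Z)$, we have $\rho^2_{Y,X_j|Z}=\tau^2v/(1+\tau^2v)$, and similarly for $\tilde X_j$. Thus $\psi_j\le0$ means that $|\tau|\le|\tilde\tau|$.

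Condition on $(\Y,\Z)$, and write
$$Q\X_j=ax_j,\quad Q\tilde\X_j=b\tilde x_j,\quad u=\langle x_j,\Y\rangle,\quad \tilde u=\langle\tilde x_j,\Y\rangle .$$
Let $P_0$ be the law of $(a,b,x_j,\tilde x_j)$ when $\tau$ and $\tilde\tau$ are replaced by zero. With respect to Lebesgue measure for $a,b>0$ and uniform measure on the unit sphere of the range of $Q$, its density is proportional to
$$(ab)^{m-3}\exp\Big\{-\frac{a^2+b^2-2\kappa ab\langle x_j,\tilde x_j\rangle}{2(1-\kappa^2)}\Big\}.$$
The true law has density proportional to $\exp(hau+\tilde hb\tilde u)$ with respect to $P_0$, where
$$(h,\tilde h)=\frac{(\tau-\kappa\tilde\tau,\ \tilde\tau-\kappa\tau)}{1-\kappa^2},\qquad \tilde h^2-h^2=\frac{\tilde\tau^2-\tau^2}{1-\kappa^2}\ge0 .$$
Since the range of $Q$ has dimension $m-2\ge2$, it follows that $\hat\psi_j$ has no atom.

Both $P_0$ and $\hat\psi_j$ are invariant under $a\leftrightarrow b$ and under $(x_j,\tilde x_j)\mapsto(-x_j,-\tilde x_j)$. Averaging the likelihood ratio over these symmetries gives $P(\hat\psi_j\in I)=C'E_0[\mathbf 1\{\hat\psi_j\in I\}H(u,\tilde u)]$ for all Borel $I\subset\mathbb R$, where $C'$ does not depend on $I$ and
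$$H(u,\tilde u)=\cosh\Big\{\frac{a+b}2(hu+\tilde h\tilde u)\Big\}\cosh\Big\{\frac{a-b}2(hu-\tilde h\tilde u)\Big\}.$$
The exchange $x_j\leftrightarrow\tilde x_j$ also preserves $P_0$, and it changes the sign of $\hat\psi_j$. When $\hat\psi_j>0$, for both choices of sign,
$$(h\tilde u\pm\tilde hu)^2-(hu\pm\tilde h\tilde u)^2=(\tilde h^2-h^2)(u^2-\tilde u^2)\ge0 .$$
Hence $H(\tilde u,u)\ge H(u,\tilde u)$ on this event, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{eig}]
The lower bound holds because $\Pi_1\ne0$. Let $\Pi_j^0$ be the projection onto $E_j$. This space is spanned by the sum $A_j$ and the difference $B_j$ of feature $j$ and its knockoff. By \eqref{gram}, the $B_j$ are orthogonal to each other and to all $A_i$. The $A_j$ have Gram matrix $4\Sigma-2\diag\{\mathbf s\}\preceq4\lambda I$, and $\|A_j\|^2\ge2$. Therefore $\sum_j\Pi^0_j\preceq2\lambda I$.

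Let $w\perp F$ be a unit vector, and put $t_j=\|\Pi_F\Pi_j^0\|^2\le\min\{1,\mathrm{tr}(\Pi_F\Pi_j^0)\}$. Write $\Pi_jw=(I-\Pi_F)e$ with $e\in E_j$. Then
$$(1-t_j)\|e\|^2\le\|\Pi_jw\|^2=\langle w,e\rangle\le\|\Pi_j^0w\|\,\|e\| .$$
It follows that $(1-t_j)\|\Pi_jw\|^2\le\|\Pi_j^0w\|^2$, and so $\|\Pi_jw\|^2\le\|\Pi_j^0w\|^2+t_j$. Summing over $j$ gives $\Lambda\le2\lambda(1+\dim F)\le6\lambda$.
\end{proof}

The upper bounds rest on two further lemmas. The first is the Gaussian form of the Brascamp--Lieb inequality. It is Theorem 1(i) of \citet{CDP} with equal exponents.

\begin{lemma}\label{BL}
Let $G$ be a standard Gaussian vector, and let $\Pi_j$ be finitely many orthogonal projections with $\sum_j\Pi_j\preceq\Lambda I$. For nonnegative measurable functions $f_j$,
$$E\prod_jf_j(\Pi_jG)^{1/\Lambda}\le\prod_j\{Ef_j(\Pi_jG)\}^{1/\Lambda}.$$
\end{lemma}

In the setting of Lemma \ref{BL}, call a family $(W_j)$ \emph{regular} if each $W_j$ is a function of $\Pi_jG$ whose law is symmetric and has no nonzero atom. For an interval $I\subset(0,\infty)$, define
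$$V^\pm(I)=\Lambda^{-1}\#\{j:\pm W_j\in I\},\qquad D(I)=V^+(I)-V^-(I),\qquad \nu(I)=EV^+(I).$$
We write $V^\pm(t)$ and $D(t)$ when $I=[t,\infty)$. The next lemma replaces the martingale inequalities available for independent signs \citep{BC,KR}. Its bisection step is a classical device; see \citet{Mo}.

\begin{lemma}\label{max}
For a regular family and all $\epsilon,b>0$,
$$\text{(a)}\ \ E\sup_{t>0}\Big\{\frac{V^+(t)}{1+\epsilon}-V^-(t)\Big\}\le\frac{55}\epsilon,\qquad\text{(b)}\ \ E\sup_{t>0}\frac{V^+(t)}{b+V^-(t)}\le1+\frac{55}b .$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{max}]
Apply Lemma \ref{BL} to $f_j=\exp(u\mathbf 1\{W_j\in I\}+v\mathbf 1\{-W_j\in I\})$. For all real $u,v$, this gives
\begin{equation}\label{mgf}
Ee^{uV^+(I)+vV^-(I)}\le\exp\{\nu(I)(e^u+e^v-2)\}.
\end{equation}
Suppose that $h\ge1$ and $\nu(I)\le h$. Using $x_+^4\le(4/e)^4e^x$ and $u=-v=h^{-1/2}$, we get $ED(I)_+^4\le(4/e)^4e^{1.09}h^2$. Hence $\|D(I)_+\|_4\le2\sqrt h$.

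Let $D^*(I)=\sup_tD(I\cap[t,\infty))\ge0$. We claim that
\begin{equation}\label{four}
\|D^*(I)\|_4\le9\sqrt h .
\end{equation}
If $h\le2$, then $ED^*(I)^4\le EV^+(I)^4\le(4/e)^4e^{2(e-1)}<9^4$. If $h>2$, split $I$ into an upper interval $I'$ and a lower interval $I''$, each of mass at most $h/2$. This is possible because $\nu$ has no atoms. We have $D^*(I)\le D(I')_++\max\{D^*(I'),D^*(I'')\}$. Induction on $\lceil\log_2h\rceil$ gives
$$\|D^*(I)\|_4\le(2+9\cdot2^{1/4})\sqrt{h/2}\le9\sqrt h .$$

Now put $a=\epsilon/(1+\epsilon)$, $\Xi(I)=aV^+(I)-\epsilon V^-(I)$ and $\Xi^*_\epsilon=\sup_t\Xi([t,\infty))\ge0$. Partition $(0,\infty)$, from the top, into intervals $I_0,I_1,\ldots$ of mass $a^{-2}$, the last possibly of smaller mass. Let $J_i=\bigcup_{l<i}I_l$. Since $\epsilon\ge a$,
$$\Xi^*_\epsilon\le\max_i\{\Xi(J_i)+aD^*(I_i)\}.$$
Note that
$$e^{a/2}\le1+\frac a2+\frac{a^2}8+\frac{a^3}8,\qquad e^{-\epsilon/2}\le\frac1{1+\epsilon/2}=1-\frac a{2-a}\le1-\frac a2-\frac{a^2}4-\frac{a^3}8 .$$
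Thus \eqref{mgf} yields $Ee^{\Xi(J_i)/2}\le e^{-i/8}$, while \eqref{four} yields $\|aD^*(I_i)\|_4\le9$. For $z\ge40$, Markov's inequality gives
\begin{align*}
P(\Xi^*_\epsilon>z)&\le\sum_{i}\Big[P\Big\{\Xi(J_i)>\frac z5-\frac i8\Big\}+P\Big\{aD^*(I_i)>\frac{4z}5+\frac i8\Big\}\Big]\\
&\le\sum_{i\ge0}e^{-z/10-i/16}+9^4\Big\{\Big(\frac{4z}5\Big)^{-4}+\frac83\Big(\frac{4z}5\Big)^{-3}\Big\}\\
&\le17e^{-z/10}+35000z^{-3}.
\end{align*}
Denote the last expression by $\phi(z)$, and set $\phi(z)=1$ for $z<40$. The function $\phi$ does not depend on $\epsilon$, and $\int_0^\infty\phi<55$. This proves (a).

If the supremum in (b) exceeds $1+\epsilon$, then $\Xi^*_\epsilon>\epsilon b$. Its expectation is therefore at most $1+\int_0^\infty\phi(\epsilon b)\,d\epsilon\le1+55/b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Under Condition \ref{c2}, multiply all statistics by $\|Q\Y\|$, which does not change $\hat\M$. The $j$th statistic is then a function of $\Pi_jG$, where $G=(\Y-\mu)/\sigma$. Under Condition \ref{c1}, write row $i$ as an affine function of a standard Gaussian vector $G_i$, and condition on $(\Y,\Z)$. The components of the $G_i$ in $F^\perp$ remain independent standard Gaussian vectors, and $\hat\psi_j$ is a function of $(\Pi_jG_i)_{i\le m}$. The projections $\Pi_j\otimes I_m$ again have a sum of norm $\Lambda$.

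We next symmetrize the statistics with $\psi_j\le0$. By Lemma \ref{sign}, the law of $\hat\psi_j$ on $(0,\infty)$ has a density $p_j\le1$ with respect to the law of $-\hat\psi_j$. Take additional independent standard normal variables $G_j'$, with distribution function $\Phi$. Set $W_j=0$ if $\hat\psi_j<0$ and $\Phi(G_j')>p_j(|\hat\psi_j|)$, and set $W_j=\hat\psi_j$ otherwise. Adding the coordinate $G'_j$ to the $j$th projection preserves the bound $\Lambda$, because $\Lambda\ge1$. Hence $(W_j)$ is regular. It has the same positive values as the original statistics and no additional negative ones.

If $\hat\M\ne\emptyset$, then \eqref{thr} gives $\alpha|\hat\M|\ge c+\Lambda V^-(T)$. Therefore
$$\frac{\#\{j\in\hat\M:\psi_j\le0\}}{|\hat\M|\vee1}\le\alpha\sup_{t>0}\frac{V^+(t)}{c/\Lambda+V^-(t)} .$$
Lemma \ref{max}(b) and Proposition \ref{eig} complete the proof.
\end{proof}

For the lower bounds, define a \emph{list} to be a sequence of $d$ entries, each marked as a signal or a null, with a signal in the first position. Signals have sign $+1$. The null in position $j$ has sign $\sgn(g_j)$, where $g\sim N(0,\Gamma)$ for a singular correlation matrix $\Gamma$.

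The \emph{slack} of a prefix of the list is $\alpha\,\#\{\text{positive entries}\}-\#\{\text{negative entries}\}-c$. A prefix is \emph{feasible} if its slack is nonnegative. The list selects the positive entries of its longest feasible prefix, if there is one.

\begin{lemma}\label{real}
For any list, any $K$, and each of Conditions \ref{c1} and \ref{c2}, there is a sequence of models with equicorrelated knockoffs such that $\M$ is the set of signals, $\lambda\to\lambda_{\max}(\Gamma)$, and $\hat\M$ converges in law to the set selected by the list.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{real}]
Let $\varepsilon\downarrow0$ and $\xi\sim N(0,\Sigma_0)$. Here $\Sigma_0$ is block diagonal, equal to $(1-\varepsilon)\Gamma+\varepsilon I$ on the nulls and to the identity on the signals. Fix $w_2>\cdots>w_d>0$, and put $\beta_1=1/\varepsilon$ and $\beta_j=w_j\varepsilon^{-3/4}$ for $j\ge2$. Define
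$$X_1=a\xi_1-\varepsilon\sum_{j\text{ null}}\beta_j\xi_j,\qquad X_j=\xi_j\quad(j\ge2),$$
where $a\to1$ is chosen so that $\mathrm{var}(X_1)=1$. Let $\Sigma=\mathrm{cov}(\mathbf X)$ and $\theta=\Sigma\beta$.

The null variables cancel in $\beta^T\mathbf X$. Hence $\theta_j=0$ for the nulls, $\theta_1=a^2/\varepsilon$, and $\theta_j=\beta_j$ for the other signals. Since $\mathbf X=(I+o(1))\xi$, the eigenvalues of $\Sigma$ are those of $\Sigma_0$ multiplied by $1+o(1)$. Thus $\lambda\to\lambda_{\max}(\Gamma)$, and the equicorrelated value is $s\sim2\varepsilon$.

Let $(U,\tilde U)$ be Gaussian with mean $(\theta,\theta-s\beta)$ and covariance $\Omega$, and define $A,B$ as in \eqref{id}. Then $B_j=s\beta_j+O_P(\varepsilon^{1/2})$, so $B_1\to2$ and $\varepsilon^{-1/4}B_j\to2w_j$ for $j\ge2$ in probability. Also $A=2U-B$ tends to $+\infty$ on the signals and converges in law to $2g$ on the nulls. With probability tending to one,
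$$B_1>\cdots>B_d>0\quad\text{and}\quad|U_j|-|\tilde U_j|=\sgn(A_j)B_j\ \text{ for all }j .$$
These statistics therefore have the order and the signs of the list in the limit.

For Condition \ref{c2}, give each machine at least $2d+2$ rows. Choose its feature and knockoff columns to have Gram matrix $\Omega/K$ and to be orthogonal to its parts of $\mathbf 1$ and $\Z$. With $\Y\sim N(\X\beta,I)$, the vector $(\X^T\Y,\tilde\X^T\Y)$ has exactly the law of $(U,\tilde U)$.

For Condition \ref{c1}, take $Y=m^{-1/2}\beta^T\mathbf X+e$, where $e$ and $Z$ are further independent standard normal variables. For fixed $\varepsilon$, the sample partial correlations multiplied by $\sqrt m$ converge in law to $(U,\tilde U)$, by the central limit theorem and Slutsky's lemma. Each sign pattern with strictly ordered nonzero magnitudes defines an open set. The portmanteau theorem therefore gives the result if $m$ grows fast enough as $\varepsilon\downarrow0$.
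\end{proof}

Below, a \emph{pair} means two consecutive nulls generated by $g$ and $-g$, where $g$ is independent of everything else. A pair contains one entry of each sign. A sign is \emph{repeated} by using the same Gaussian variable for several consecutive nulls.

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\ell=\lfloor L/4\rfloor\ge L/8$ and $k=\lceil(4c/\ell)^2\rceil$. Let $\zeta_1,\ldots,\zeta_k$ be independent signs with sum $S$. Consider the list with five consecutive parts:
\begin{enumerate}
\item $r_1=\lceil\{c+\ell(k-1)/2\}/\alpha\rceil$ signals;
\item the signs $\zeta_1,\ldots,\zeta_k$, each repeated $\ell$ times;
\item $q$ pairs, where $q$ is large;
\item the signs $-\zeta_1,\ldots,-\zeta_k$, each repeated $2\ell$ times;
\item $r_2$ signals.
\end{enumerate}
Here $\lambda_{\max}(\Gamma)=3\ell<L$. The slack of the whole list is
$$\alpha(r_1+r_2)-c-(1-\alpha)(q+3\ell k/2)-(1+\alpha)\ell S/2 .$$
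For large $q$, choose $r_2$ so that this lies in $[0,\alpha)$ when $S$ is replaced by $\lfloor(c+1)/\ell\rfloor$. Since $(1+\alpha)\ell/2>\alpha$, the whole list is feasible exactly when $\ell S\le c+1$. On this event, $\FDP\to\alpha$ as $q\to\infty$.

Suppose instead that $\ell S>c+1$. Then part 2 has at most $\ell(k-1)/2$ negative entries, so the prefix ending with part 2 is feasible. No prefix ending in part 5 is feasible, since the whole list is not. For large $q$, neither is a prefix ending at the end of part 3 or in part 4. The longest feasible prefix is therefore followed by a negative entry of part 3.

Let $v^\pm$ count the positive and negative nulls of this prefix, and put $R=r_1+v^+$. Then
$$v^+-v^-\in\{\ell S,\ell S+1\},\qquad c+v^-\le\alpha R<c+v^-+1 .$$
These relations give $v^+-\alpha R>\ell S-c-1$ and $(1-\alpha)R\le r_1+\ell k$. Since $\FDP=v^+/R$,
$$\liminf_{q\to\infty}\FDR\ge\alpha+(1-\alpha)\frac{E(\ell S-c-1)_+}{r_1+\ell k}.$$
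H\"older's inequality and $ES^4\le3k^2$ give $E|S|\ge\sqrt{k/3}$. Also $c+1\le\ell\sqrt k/2$. By symmetry of $S$, the numerator is at least $(\ell E|S|-c-1)/2\ge\ell\sqrt k/30$.

If $k=1$, then $r_1\le2c/\alpha$, so $\ell/(r_1+\ell)\ge\min(1,\alpha\ell/c)/3$. If $k\ge2$, then $r_1+\ell k\le3\ell k/\alpha$ and $\sqrt k\le6c/\ell$, so $\ell\sqrt k/(r_1+\ell k)\ge\alpha\ell/(18c)$. Lemma \ref{real} completes the proof.
\end{proof}

In the next two proofs, we write
$$f(v)=\frac v{r+v},\qquad \gamma=\frac1{1-\alpha}\le2,\qquad v_0=\gamma\alpha r .$$
The function $f$ is increasing and concave, $f(v_0)=\alpha$, and $f'\le1/r$ on $[0,\infty)$.

\begin{proof}[Proof of Theorem \ref{t3}]
Use the regular family from the proof of Theorem \ref{t1}, restricted to $j\in\M^c$. Outside an event of probability $\delta$, we have $\FDP=f(\Lambda V^+(T))$. Put $x_0=v_0/\Lambda\le2\alpha r/\Lambda$. By Jensen's inequality and Proposition \ref{eig}, it suffices to show that
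\begin{equation}\label{goal}
EV^+(T)\le x_0+1214\max(1,x_0^{1/4}).
\end{equation}
This is clear if $\nu((0,\infty))\le x_0$. Otherwise, choose $t_0>0$ with $\nu([t_0,\infty))=x_0$.

Define $R(t)=V^+(t)-\gamma D(t)-x_0$. By \eqref{thr}, $\Lambda V^-(T)\le\alpha\{r+\Lambda V^+(T)\}$, which is equivalent to $R(T)\le0$. This also holds when $T=\infty$. Hence, for any $\eta\in(0,1]$,
\begin{equation}\label{dec}
V^+(T)=x_0+\gamma D(T)-|R(T)|\le x_0+\gamma D(t_0)+\eta|R(t_0)|+\Delta,
\end{equation}
where $\Delta=\gamma\{D(T)-D(t_0)\}-\eta|R(T)-R(t_0)|$.

If $T\le t_0$, put $I=[T,t_0)$. Then
$$\Delta\le\gamma(1+\eta)D(I)-\eta V^+(I)\le\{4D(I)-\eta V^+(I)\}_+\le4\Big\{\frac{V^+(I)}{1+\eta/4}-V^-(I)\Big\}_+ .$$
If $T>t_0$, put $I=[t_0,T)$. Then
$$\Delta\le-\gamma(1-\eta)D(I)-\eta V^+(I)\le\{-2D(I)-\eta V^+(I)\}_+\le3\Big\{\frac{V^-(I)}{1+\eta/2}-V^+(I)\Big\}_+ .$$
Apply Lemma \ref{max}(a) to the regular family $W_j\mathbf 1\{|W_j|<t_0\}$ in the first case. In the second case, apply it to the regular family $-W_j^{-1}\mathbf 1\{|W_j|\ge t_0\}$, which reverses both the signs and the order. We obtain $E\Delta\le(880+330)/\eta$.

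By symmetry, $ED(t_0)=0$. Expanding \eqref{mgf} at the origin gives $\mathrm{var}\,V^+(t_0)\le x_0$ and $\mathrm{var}\,D(t_0)\le2x_0$, so $E|R(t_0)|\le4\sqrt{x_0}$. Thus \eqref{dec} yields
$$EV^+(T)\le x_0+4\eta\sqrt{x_0}+1210/\eta .$$
The choice $\eta=\min(1,x_0^{-1/4})$ proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $\ell=\lfloor L/3\rfloor\ge100$. We construct two lists with $\lambda_{\max}(\Gamma)\le2\ell<L$. Both begin with all $r$ signals. Since $\alpha r\ge1$, this prefix is feasible, so all signals are selected.

\emph{First list.} After the signals, place $q=\lfloor\gamma(\alpha r-1)\rfloor$ pairs and then one sign repeated $\ell$ times. The prefix ending with the pairs is feasible, and $v_0-3\le q\le r$. Thus $\FDR=\{f(q)+f(q+\ell)\}/2$. If $\ell\ge2r$, this is at least $1/3\ge\alpha+1/12$. If $\ell<2r$, then $f(q+\ell)-f(q)\ge\ell/(8r)$, and
$$\FDR\ge\alpha-\frac3r+\frac\ell{16r}\ge\alpha+\frac\ell{32r}.$$
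By Lemma \ref{real}, this proves the theorem when $\alpha r/\ell$ is below any given absolute constant.

\emph{Second list.} Let $b_0=10^8$, $h=\lfloor\{\alpha r/(2b_0\ell)\}^{1/2}\rfloor$ and $k=b_0h^2$, so that $2\ell k\le\alpha r$. We may now assume that $h$ exceeds a large absolute constant. Divide $k$ independent standard normal variables into $h$ batches of size $b=b_0h$. Let $\zeta_1,\ldots,\zeta_k$ be their signs, and let $\zeta'_1,\ldots,\zeta'_h$ be the signs of the batch sums. Put
$$S=\sum_{i\le k}\zeta_i,\qquad S'=\sum_{i\le h}\zeta_i',\qquad S^*=\max_{l\le h}\Big|\sum_{i\le l}\zeta_i'\Big| .$$
After the signals, place the following parts:
\begin{enumerate}
\item the signs $\zeta_1,\ldots,\zeta_k$, each repeated $\ell$ times;
\item $q$ pairs, where $v_0\le q+\ell k/2<v_0+1$;
\item the signs $\zeta_1',\ldots,\zeta'_h$, each repeated $\ell$ times;
\item enough pairs to make the whole list infeasible for every outcome.
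\end{enumerate}
The $k$ normal variables form an orthonormal system, and so do the standardized batch sums. Hence $\lambda_{\max}(\Gamma)\le2\ell$.

Every prefix ending in part 1 is feasible, since $1+\ell k\le\alpha r$. Consider the prefix just before the first subsequent infeasible one. Let $v^\pm$ be its null counts, and put $u=v^+-v^--2$. The next entry is negative and makes the prefix infeasible, so $2+v^->\alpha(r+v^+)$. Equivalently, $v^+>\gamma(\alpha r+u)$. Also $|u|\le\ell(k+h)+3\le\alpha r$. At least $v^+$ nulls are selected, and therefore
\begin{equation}\label{low}
\FDP\ge f(\gamma(\alpha r+u))=\alpha+\frac{(1-\alpha)u}{r+u}\ge\alpha+(1-\alpha)\Big(\frac ur-\frac{2u^2}{r^2}\Big).
\end{equation}

Let $w$ be the sum of the signs from part 3 that lie in this prefix. Then $|u-\ell S-w|\le3$ and $|w|\le\ell S^*$. The slack at the end of part 2 equals $(1+\alpha)\ell S/2$ plus a number in $(-2,-1]$. If $S\le0$, this slack is negative, so $w=0$. If $S\ge2h+6$, it is at least $\ell h+1$. Every prefix ending in part 2 or part 3 is then feasible, so $w=\ell S'$.

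The $\zeta'_i$ are independent, so Doob's inequality gives $E(S^*)^2\le4h$. By the Cauchy--Schwarz inequality,
$$Ew/\ell\ge E[S'\mathbf 1\{S>0\}]-4\sqrt h\,P(0<S<2h+6)^{1/2}.$$
Within a batch, the standardized sum of the signs has fourth moment at most $3$. Its covariance with the sign of the batch sum is $(2/\pi)\sqrt b\arcsin(b^{-1/2})\to2/\pi$. By Lyapunov's theorem, $(S/\sqrt k,S'/\sqrt h)$ converges as $h\to\infty$ to a standard bivariate normal vector with correlation $2/\pi$. Using uniform integrability, we get
$$\frac{E[S'\mathbf 1\{S>0\}]}{\sqrt h}\to\frac2{\pi\sqrt{2\pi}}>\frac14,\qquad P(0<S<2h+6)\to\Phi(2b_0^{-1/2})-\frac12<10^{-4}.$$
The law of $(S,S')$ depends only on $h$. Thus $Eu\ge\ell\sqrt h/5-3$ once $h$ exceeds an absolute constant.

Finally, $\|u\|_2\le\ell\sqrt k+2\ell\sqrt h+3\le2\ell\sqrt k$, so $Eu^2\le\ell r/2$. For large $h$, \eqref{low} gives
$$\FDR-\alpha\ge\frac34\cdot\frac{\ell\sqrt h/5-3-\ell}r\ge\frac{\ell\sqrt h}{10r}.$$
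The right side is of order $\alpha^{1/4}(L/r)^{3/4}$, which dominates $L/r$ in this case. Lemma \ref{real} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Let $\alpha'=\alpha/(1+\epsilon)$. Part (a) is Theorem \ref{t1} at level $\alpha'$. For part (b), Theorem \ref{t2} gives $(c_1/2)\min(1,\alpha'L/c)\le\alpha-\alpha'=\epsilon\alpha'$. Since $\epsilon\alpha'<c_1/2$, the minimum equals $\alpha'L/c$, and the assertion follows.
\end{proof}

\end{document}
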